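# Limits on state and input uncertainties for stabilization of autoregressive systems of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autoregressive plants whose state and input parameters vary arbitrarily in time within given intervals, the input parameter having a known sign. We ask how much uncertainty can be tolerated when the data rate and the loss probabilities of the channel may be chosen freely. Okano and Ishii found this limit for scalar plants, but for higher orders they gave only a sufficient condition. We show that a frequency integral determines the limit within a factor of 16, for every order and against all causal encoders and controllers. Hence their condition can be improved by a factor of order $2^n$ for some plants of order $n$, and by no larger order for any plant. Under an aperiodicity condition on the uncertain coefficients, we also find the exact trade-off between the two uncertainties, to first order in the input uncertainty. As a consequence, deciding stabilizability is #P-hard when the order is part of the input, even with only two uncertain parameters.

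## 1 Introduction

This paper studies how uncertain a linear plant may be if it is to be stabilized over a communication channel. For a known plant, the data rate theorems [2,3] and their extension to Markovian packet losses [4] show that a good enough channel always suffices. When the parameters vary unpredictably, there is a level of uncertainty beyond which no channel helps.

Okano and Ishii [1] considered autoregressive plants with interval uncertainties in both the state and the input parameters. For an unstable scalar plant with $|a_k-a^*|\le\epsilon$ and $|b_k-b^*|\le\delta$, they obtained limitations on the data rate, on the losses, and on the uncertainty. The last one is

$$\Delta:=\epsilon+\delta\frac{|a^*|}{|b^*|}<1 .$$

For plants of order $n$, they gave only a sufficient condition. They omitted a necessary one because it would depend on their estimator structure and might be conservative. The question addressed here is what takes the place of $\Delta$ at higher orders.

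Earlier results cover parts of this question. The necessary conditions in [5,6] assume a known input parameter and a structured controller. With input uncertainty alone, the sector bound for quadratic stabilization is the reciprocal of the product of the unstable poles [7,8]. Logarithmic quantizers for uncertain autoregressive plants are designed in [9]. Converse results for scalar plants with uncertain gains appear in [10,11]. Quadratic designs do not settle the question, since nonlinear controllers can outperform linear ones under time-varying uncertainty [12]. Time variation is also essential: with exact measurements, every compact family of stabilizable time-invariant systems admits a single stabilizing controller [13]. To our knowledge, no necessary condition matching a sufficient one up to a factor independent of the order was available when both uncertainties are present.

We obtain three results. First, we define an index $\Lambda$, homogeneous in the uncertainty bounds, such that $\Lambda<1$ is sufficient and $\Lambda<16$ is necessary for stabilization over some channel (Theorem 4). This determines the worst-case conservatism of the test in [1] up to a constant. Second, under an aperiodicity condition, we show that for small $\delta$ the correct replacement for $|a^*|$ in $\Delta$ is the mean of $|\pm a_1^*\pm\cdots\pm a_n^*|$ over all signs (Theorem 9). Third, we deduce that an exact test is #P-hard (Corollary 10).

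The main difficulty lies in the necessary condition. The classical approach is to randomize the parameters and compute second moments [14]. This brings in the Euclidean norm of the vector of uncertainty bounds, while the sufficient conditions involve their sum, so a factor $\sqrt n$ can be lost. We avoid the loss through an inequality for first moments whose constant does not depend on the dimension.

Section 2 formulates the problem. Section 3 treats general uncertainty bounds, and Section 4 treats small input uncertainty. Section 5 concludes the paper.

*Notations:* For a power series $B(z)=\sum_{l\ge0}B_lz^l$ with absolutely summable coefficients and a bounded sequence $y$, we write $(By)_k:=\sum_l B_ly_{k-l}$. The geometric mean of a function $f\ge0$ on the unit circle is

$$\mathcal G(f):=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\ln f(e^{\mathrm j\omega})\,d\omega\Big).$$

It satisfies $\mathcal G(f+g)\ge\mathcal G(f)+\mathcal G(g)$. We use the Fejér–Riesz theorem in the following form. A strictly positive, even trigonometric polynomial $f$ of degree at most $n$ equals $|W|^2$, where $W$ is a real polynomial of degree at most $n$ with no zeros in $|z|\le1$ and $W(0)=\mathcal G(f)^{1/2}$. We call $W$ the spectral factor of $f$. Mutual information is measured in nats.

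## 2 Problem setup

The plant is that of [1]:

$$y_{k+1}=\sum_{i=1}^n a_{i,k}\,y_{k-i+1}+b_ku_k,\qquad |a_{i,k}-a_i^*|\le\epsilon_i,\quad |b_k-b^*|\le\delta<|b^*|. \tag{1}$$

The parameters may change arbitrarily at each step. The initial values $y_{-n+1},\dots,y_0$ lie in known bounded intervals of positive width. By rescaling the input we assume throughout that $b^*=1$, so that $0\le\delta<1$. For general $b^*$, read $\delta/|b^*|$ in place of $\delta$. Let $a^*:=[a_1^*\ \cdots\ a_n^*]^T$ and $\epsilon:=\sum_i\epsilon_i$.

At time $k$, the encoder sends one of $N$ symbols. The packet is received if $\gamma_k=1$ and lost if $\gamma_k=0$. The process $\{\gamma_k\}$ is Markov with $\gamma_0=1$, failure probability $p=\mathrm{Prob}(\gamma_k=0\mid\gamma_{k-1}=1)$, and recovery probability $q=\mathrm{Prob}(\gamma_k=1\mid\gamma_{k-1}=0)$. The symbol may be any function of $y_0,\dots,y_k$ and the acknowledgments $\gamma_0,\dots,\gamma_{k-1}$. The input $u_k$ may be any function of the channel outputs up to time $k$.

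**Definition 1.** The plant is *stabilizable* if there exist $N<\infty$, $p,q\in(0,1)$, an encoder, and a controller such that $\mathrm E[\sup|y_k|^2]\to0$ as $k\to\infty$. For each realization of the losses, the supremum is taken over all initial values and parameter sequences.

**Remark 2.** The objective is the worst-case mean square stability of [1], but the structural constraints imposed there on the quantizer, the estimator, and the controller are removed. The channel is not fixed in advance, so Definition 1 isolates the limitation caused by the uncertainty.

Let $x_k:=[y_k\ \cdots\ y_{k-n+1}]^T$. For a state $x$ with entries $x^{(i)}$ and an input $u$, let

$$D(x,u):=\sum_{i=1}^n\epsilon_i|x^{(i)}|+\delta|u|.$$

The set of possible next states is the segment

$$\mathcal S(x,u):=\big\{[y\ \ x^{(1)}\ \cdots\ x^{(n-1)}]^T:\ |y-a^{*T}x-u|\le D(x,u)\big\}.$$

For fixed parameters, the next state is linear in $(x,u)$. Hence, for any symmetric convex set $\mathcal K$, the pairs $(x,u)$ with $\mathcal S(x,u)\subset\mathcal K$ form a symmetric convex set.

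The next lemma combines standard arguments on set-induced Lyapunov functions [15] with a scaled quantizer. Its proof is given in the Appendix.

**Lemma 3.** *The following are equivalent.*

*(i) The plant is stabilizable.*

*(ii) Some causal controller that measures $x_k$ exactly achieves $\sup|y_k|\to0$.*

*(iii) There are a norm $V$ and $\lambda\in(0,1)$ such that, for every $x$, some input $u$ satisfies $V(x')\le\lambda V(x)$ for all $x'\in\mathcal S(x,u)$.*

Both of our necessary conditions use the following *test trajectory* of a stabilizable plant. Let $\{s_k\}_{k\in\mathbb Z}$ be independent uniform random signs. Set $y_k=u_k=v_k=D_k=0$ for $k<0$, and set $v_0=0$ and $D_0=1$. For $k\ge0$, let

$$y_k=v_k+s_kD_k,\qquad v_{k+1}=a^{*T}x_k+u_k,\qquad D_{k+1}=D(x_k,u_k), \tag{2}$$

where $u_k$ is the input provided by Lemma 3(iii) at $x_k$. Then $v_k$ and $D_k$ are functions of $s_0,\dots,s_{k-1}$, and $x_{k+1}\in\mathcal S(x_k,u_k)$ for $k\ge0$. Thus $y_k$ decays exponentially, uniformly in the signs. So does $v_k$, which is the midpoint of the two possible values of $y_k$, and hence so do $u_k$ and $D_k$.

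## 3 General uncertainty case

Let $A(z):=1-\sum_{i=1}^na_i^*z^i$. By Jensen's formula, $M:=\mathcal G(|A|)\ge1$ is the product of the magnitudes of the unstable nominal poles. Define

$$\Lambda:=\inf_{0<\theta<1}\ \mathcal G\left(\frac{\epsilon^2}{\theta}+\frac{\delta^2|A|^2}{1-\theta}\right)^{1/2}. \tag{3}$$

Superadditivity of $\mathcal G$ and the Cauchy–Schwarz inequality give

$$\Lambda\ge\epsilon+\delta M, \tag{4}$$

with equality if $\epsilon=0$ or $\delta=0$.

**Theorem 4.** *Consider the plant (1) of any order $n$. If $\Lambda<1$, then the plant is stabilizable, and the input in Lemma 3(iii) can be taken linear in $x$. Conversely, if the plant is stabilizable, then*

$$\Lambda<8(1+\delta)<16 .$$

To compare this with [1], let

$$\Delta_1:=\epsilon+\delta\|a^*\|_1 .$$

The test in [1, Section 4] concerns mean square stability of a jump system with nonnegative companion matrices. The entries of their last rows are at least $\epsilon_i+\delta|a_i^*|$. For received packets, they approach these values as the quantizer is refined. Hence that test can be passed, with a suitable quantizer and channel, exactly when $\Delta_1<1$. (In the definition of $\bar w_i^{(1)}$ there, we read the factors $1\pm\delta|a_i^*|/|b^*|$ as $1\pm\delta/|b^*|$, in agreement with the scalar case.)

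Suppose that $(\epsilon,\delta)\ne(0,0)$. Define the *margin* $m^*$ as the supremum of all $m\ge0$ such that $m\delta<1$ and the plant with the bounds $m\epsilon_i$ and $m\delta$ is stabilizable. The test of [1] certifies scalings only up to $1/\Delta_1$.

**Corollary 5.** *The margin satisfies $1/\Lambda\le m^*\le16/\Lambda$. Over all plants of order $n$,*

$$2^n-1\ \le\ \sup\, m^*\Delta_1\ \le\ 16\,(2^n-1).$$

**Proof.** The first claim follows from Theorem 4 and the homogeneity of $\Lambda$; note that $m\Lambda<1$ implies $m\delta<1$ by (4). Expressing the coefficients through the poles gives $|a_i^*|\le\binom niM$. Hence $\Delta_1\le(2^n-1)\Lambda$ by (4). Equality holds for $A(z)=(1-z)^n$ and $\epsilon=0$. $\square$

In particular, with exact measurements, no causal controller has more than 16 times the margin of static linear feedback.

In view of the scalar case, one might expect (4) to be nearly an equality. The next example shows that it can be off by an exponential factor.

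**Example 6.** Consider the chain of $n$ integrators $A(z)=(1-z)^n$, for which $M=1$. Either uncertainty alone is tolerated at any level below 1. Now let $\epsilon=\delta=\eta$, with $\epsilon$ distributed arbitrarily among the coefficients, and put

$$c:=\mathcal G(\max\{1,|1-z|\})=1.3813\ldots$$

The function in (3) is at least $\eta^2\max\{1,|A|^2\}$, and for $\theta=1/2$ it is at most four times this. Thus $\eta c^n\le\Lambda\le2\eta c^n$, and the critical value of $\eta$ lies between $c^{-n}/2$ and $16c^{-n}$. The test of [1] requires $\eta<2^{-n}$.

**Remark 7.** The sufficiency part of Theorem 4 is a scaled small-gain design. For $\epsilon=0$, it recovers the bound $\delta M<1$ of [7,8]. The condition $\Lambda<1$ does not supersede $\Delta_1<1$, which is sharp for unstable scalar plants. The new point is the converse, with a constant independent of the order and of the way $\epsilon$ is distributed.

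The proof has two steps. Section 3.1 establishes the inequality for first moments, and Section 3.2 applies it to the test trajectory.

### 3.1 A bound on the unpredictable part of linear measurements

The following lemma bounds the total unpredictability of successive linear measurements of a vector by the $\ell^1$ norm of that vector.

**Lemma 8.** *Let $X=(X_l)$ be a countable family of real random variables with $\mathrm E\|X\|_1<\infty$. Let $\varphi_0,\varphi_1,\dots$ be deterministic vectors with $\|\varphi_k\|_2\le1$. Suppose that*

$$\langle\varphi_k,X\rangle=m_k+s_kB_k,\qquad k\ge0,$$

*where $s_0,s_1,\dots$ are independent uniform signs, and $m_k$ and $B_k\ge0$ are functions of $s_0,\dots,s_{k-1}$. Then*

$$\sum_{k\ge0}\mathrm E[B_k]\le4\sqrt2\ \mathrm E\|X\|_1 .$$

We add heavy-tailed noise to $X$, estimate in two ways the information that remains about the signs, and integrate over the noise level. The use of a heavy-tailed law, for which a large shift has only logarithmic cost, is borrowed from the sparsity priors of Dalalyan and Tsybakov [16] and Gerchinovitz [17]. Integration over scales is familiar from entropy integrals; see [18] for their use in online regression.

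**Proof.** Let $\zeta=(\zeta_l)$ be independent of $X$ and the signs, with independent entries of density $\frac34(1+x^2)^{-5/2}$. For a variable $\zeta_0$ with this density,

$$\mathrm E[\zeta_0]=0,\qquad \mathrm E[\zeta_0^2]=\tfrac12,\qquad \mathrm E\big[(1+\zeta_0^2)^{-1}\big]=\tfrac45 .$$

Let $\ell(x):=\ln(1+x^2)$. The Kullback–Leibler divergence of the law of $\zeta_0+r$ from that of $\zeta_0$ is the even nonnegative function

$$\psi(r)=\tfrac52\,\mathrm E[\ell(\zeta_0+r)-\ell(\zeta_0)].$$

Fix $t>0$ and an integer $T$, and put $Y:=X+t\zeta$. By data processing, $I(s_0,\dots,s_T;Y)\le I(X;Y)$. The latter is at most the mean divergence of the law of $Y$ given $X$ from the law of $t\zeta$. Since both laws are products,

$$I(s_0,\dots,s_T;Y)\le\sum_l\mathrm E[\psi(X_l/t)]. \tag{5}$$

For a lower bound, condition on $s_0,\dots,s_{k-1}$. The series $\langle\varphi_k,\zeta\rangle$ converges almost surely and in mean square, with mean zero and variance at most $1/2$. Thus

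$$Z:=\langle\varphi_k,Y\rangle-m_k=s_kB_k+t\langle\varphi_k,\zeta\rangle$$

is a function of $Y$. Let $\hat s:=\mathrm E[s_k\mid Z]$. Under the conditioning, the Cauchy–Schwarz inequality gives

$$B_k^2=\mathrm E[s_kZ]^2=\mathrm E[\hat sZ]^2\le\mathrm E[\hat s^2]\,(B_k^2+t^2/2),$$

and Pinsker's inequality gives $I(s_k;Z)\ge\mathrm E[\hat s^2]/2$. The chain rule for mutual information now yields

$$I(s_0,\dots,s_T;Y)\ge\sum_{k=0}^T\mathrm E\left[\frac{B_k^2}{2B_k^2+t^2}\right]. \tag{6}$$

We integrate (5) and (6) over $t\in(0,\infty)$. For $B\ge0$ and $x\in\mathbb R$,

$$\int_0^\infty\frac{B^2\,dt}{2B^2+t^2}=\frac{\pi B}{2\sqrt2},\qquad \int_0^\infty\psi(x/t)\,dt=|x|\int_0^\infty\frac{\psi(r)}{r^2}\,dr .$$

To evaluate the last integral, note that with $w=1+\mathrm jx$,

$$\ell(x+r)+\ell(x-r)-2\ell(x)=2\ln|1+r^2/w^2| .$$

Integration by parts gives $\int_0^\infty r^{-2}\ln(1+r^2/w^2)\,dr=\pi/w$, whose real part is $\pi/(1+x^2)$. The second difference above is bounded in magnitude by $\min\{2r^2,\,2\ln(2+2r^2)\}$, so Fubini's theorem applies. Using the symmetry of $\zeta_0$, we obtain

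$$\int_0^\infty\frac{\psi(r)}{r^2}\,dr=\frac54\,\mathrm E\left[\frac{2\pi}{1+\zeta_0^2}\right]=2\pi .$$

Therefore $\frac{\pi}{2\sqrt2}\sum_{k\le T}\mathrm E[B_k]\le2\pi\,\mathrm E\|X\|_1$. Letting $T\to\infty$ completes the proof. $\square$

### 3.2 Derivation of the conditions in Theorem 4

**Proof of Theorem 4.** (Necessity) Property (iii) of Lemma 3 survives a small increase of $\epsilon_1$, and $\Lambda$ is nondecreasing in $\epsilon$. We may therefore assume that $\epsilon>0$. Let $W$ be the spectral factor of $\epsilon^2+\delta^2|A|^2$. Taking $\theta=1/2$ in (3) gives

$$\Lambda\le\sqrt2\,W(0). \tag{7}$$

Consider the test trajectory (2), and let $X$ consist of the two sequences $(\epsilon y_k)_{k\ge0}$ and $(\delta(Ay)_k)_{k\ge0}$. Put $\Sigma:=\sum_{k\ge0}D_k$, which is bounded. From (2),

$$(Ay)_k=u_{k-1}+s_kD_k,\qquad \Sigma-1=\epsilon\sum_{k\ge0}|y_k|+\delta\sum_{k\ge0}|u_k| .$$

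Hence

$$\|X\|_1\le(1+\delta)\Sigma-1 . \tag{8}$$

The functions $P_1:=\epsilon/W$ and $P_2:=\delta A/W$ are analytic on the closed unit disc and have real Taylor coefficients $P_{1,l}$ and $P_{2,l}$. On the unit circle,

$$|P_1|^2+|P_2|^2=1,\qquad \overline{P_1}\,\epsilon+\overline{P_2}\,\delta A=W .$$

Multiply the second identity by $\sum_ky_kz^k$ and compare Fourier coefficients. This gives

$$(Wy)_k=\sum_{l\ge0}\Big\{P_{1,l}\,\epsilon y_{k+l}+P_{2,l}\,\delta(Ay)_{k+l}\Big\}=:\langle\varphi_k,X\rangle .$$

By the first identity and Parseval's theorem, $\|\varphi_k\|_2=1$. On the other hand, $W$ is a polynomial, so $(Wy)_k$ is the sum of $s_kW(0)D_k$ and a function of $s_0,\dots,s_{k-1}$. Lemma 8 and (8) yield

$$W(0)\,\mathrm E[\Sigma]\le4\sqrt2\,\big\{(1+\delta)\,\mathrm E[\Sigma]-1\big\}.$$

Thus $W(0)<4\sqrt2(1+\delta)$, and (7) gives $\Lambda<8(1+\delta)$.

(Sufficiency) Choose $\theta$ for which the geometric mean in (3) is less than 1, and let $\beta^2:=\delta^2/(1-\theta)$. Then $\beta^2\le\beta^2M^2<1$. The function

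$$\alpha\mapsto\mathcal G\big(\alpha(1-\beta^2)+\beta^2|A|^2\big),\qquad\alpha\ge0,$$

is continuous and unbounded, and it is less than 1 at $\alpha=\epsilon^2/\theta$. Fix $\alpha>\epsilon^2/\theta$ at which it equals 1. Let $Q$ be the spectral factor of $\alpha(1-\beta^2)+\beta^2|A|^2$. Since $Q(0)=A(0)=1$, the law

$$u_k=\frac{((A-Q)y)_{k+1}}{1-\beta^2}$$

is a linear function of $x_k$.

Let $d_k:=y_{k+1}-a^{*T}x_k-u_k$. Since $|d_k|\le D(x_k,u_k)$, the Cauchy–Schwarz inequality gives

$$d_k^2\le\frac\epsilon\theta\sum_i\epsilon_i\,y_{k-i+1}^2+\beta^2u_k^2 .$$

Moreover, $(Ay)_{k+1}=u_k+d_k$ and $(Qy)_{k+1}=\beta^2u_k+d_k$. Hence, for $k\ge0$,

$$(Qy)_{k+1}^2-\beta^2(Ay)_{k+1}^2=(1-\beta^2)(d_k^2-\beta^2u_k^2)\le(1-\beta^2)\frac\epsilon\theta\sum_i\epsilon_i\,y_{k-i+1}^2 . \tag{9}$$

Set $y_k=0$ for $k\le-n$. For every $T\ge0$, we claim that

$$\sum_{k\le T}(Qy)_k^2\ \ge\ \sum_{k\le T}\big\{\alpha(1-\beta^2)y_k^2+\beta^2(Ay)_k^2\big\}. \tag{10}$$

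To see this, redefine $y$ after time $T$ so that $(Qy)_k=0$ for $k>T$. The new sequence decays exponentially because $Q$ has no zeros in $|z|\le1$. By Parseval's theorem, the two sides are equal when summed over all $k$. Dropping the terms with $k>T$ gives (10).

Combining (9) and (10), we obtain

$$(1-\beta^2)\Big(\alpha-\frac{\epsilon^2}\theta\Big)\sum_{k\le T}y_k^2\le\sum_{k\le0}(Qy)_k^2 .$$

Thus $\sum_{k\ge0}\|x_k\|_2^2\le c_0\|x_0\|_2^2$ for a constant $c_0>1$ independent of the parameter sequence. Let $V(x_0)^2$ be the supremum of this sum over all parameter sequences. Then $V$ is a norm, and every next state $x'$ of $x$ satisfies

$$V(x')^2\le V(x)^2-\|x\|_2^2\le(1-1/c_0)V(x)^2 .$$

This is property (iii) of Lemma 3. $\square$

## 4 Small input uncertainty case

In this section, we remove the constant factor in the regime of small $\delta$. Let

$$\bar a:=2^{-n}\sum_{s\in\{-1,1\}^n}\Big|\sum_{i=1}^na_i^*s_i\Big| .$$

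We assume that $\epsilon>0$ and that

$$\gcd\{i:\epsilon_i>0\}=1, \tag{11}$$

which holds, for example, if $\epsilon_1>0$. Let $\pi_i:=\epsilon_i/\epsilon$, and define the polynomial $\Pi$ by

$$(1-z)\Pi(z)=1-\sum_{i=1}^n\pi_iz^i .$$

Its coefficients $\sum_{l\ge i}\pi_l$, $i=1,\dots,n$, are nonnegative, and their sum $\mu:=\Pi(1)$ lies in $[1,n]$. By (11), $\Pi$ has no zeros in $|z|\le1$. Hence the sum $H\ge1$ of the absolute values of the Taylor coefficients of $1/\Pi$ is finite. Put

$$G:=nH(1+\|a^*\|_1),\qquad C:=15\,nG^2 .$$

These constants depend on the uncertainty bounds only through the ratios $\pi_i$.

**Theorem 9.** *Consider the plant (1) under (11). It is stabilizable if*

$$\epsilon+\delta\bar a<1-C\delta^2,$$

*and it is not stabilizable if*

$$\epsilon+\delta\bar a>1+C\delta^2 .$$

For $n=1$, the quantity $\epsilon+\delta\bar a$ is the index $\Delta$ of [1]. At higher orders, the test $\Delta_1<1$ uses the maximum of $|\sum_ia_i^*s_i|$ over the signs, whereas the true limit uses its mean. If all $a_i^*=1$, for instance, the maximum is $n$ and the mean is asymptotic to $\sqrt{2n/\pi}$.

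The theorem also shows that an exact test cannot be expected to be efficient.

**Corollary 10.** *Deciding whether the plant (1) is stabilizable is #P-hard under polynomial-time Turing reductions. Here $n$ is part of the input and the data are rational numbers in binary. This holds even if all $a_i^*$ are integers and only $a_{1,k}$ and $b_k$ are uncertain.*

Stability of general switched systems is known to be NP-hard to decide [19]. Here the plant is in companion form, has two uncertain parameters, and may be controlled by any causal law. The reduction uses exponentially small $\delta$, so it does not exclude efficient approximation of the margin.

### 4.1 Derivation of the trade-off in Theorem 9

The idea of sufficiency is to shift the center of the next output by $O(\delta)$, so that both of its signs are equally harmful. The worst case then behaves like a fair coin. The same principle links bidding games to random-turn games [20].

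**Proof of Theorem 9.** Let $\kappa:=1-\epsilon$. For a sequence of signs, put $g_k:=|\sum_ia_i^*s_{k-i+1}|$. Let $\mathrm E_k$ denote the average over the signs after time $k$.

(Sufficiency) Suppose that $\kappa>\delta\bar a+C\delta^2$. Then $\delta G<1/3$. For each $s\in\{-1,1\}^{\mathbb Z}$, define

$$\Phi_k:=-\sum_{l=0}^{n-1}(\mathrm E_kg_{k+l}-\bar a),\qquad f:=(1/\Pi)\Phi,\qquad \bar f_{k+1}:=\sum_i\pi_if_{k+1-i}.$$

Then $|f_k|\le G$. Moreover, $f_k$ is a continuous function of $(s_k,s_{k-1},\dots)$, the same for every $k$, and it is unchanged when all signs are reversed.

Since $\mathrm E_kg_{k+n}=\bar a$, we have $\mathrm E_k\Phi_{k+1}-\Phi_k=g_k-\bar a$. Since $\Phi=\Pi f$, we also have $\Phi_{k+1}-\Phi_k=f_{k+1}-\bar f_{k+1}$. Hence

$$\mathrm E_kf_{k+1}=\bar f_{k+1}+g_k-\bar a . \tag{12}$$

Define $\hat y_k:=s_k(1+\delta f_k)$ and $\hat x_k:=[\hat y_k\ \cdots\ \hat y_{k-n+1}]^T$. Given the signs up to time $k$, the two possible values of $\hat y_{k+1}$ are $v\pm w$, where

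$$|v|\le\delta G,\qquad w=1+\delta\,\mathrm E_kf_{k+1}.$$

The input $\hat u:=v-a^{*T}\hat x_k$ satisfies $|\hat u|\le g_k+\delta G^2$. Therefore

$$D(\hat x_k,\hat u)\le\epsilon(1+\delta\bar f_{k+1})+\delta g_k+\delta^2G^2 .$$

When we subtract this from $w$ and use (12), the term $\delta g_k$ cancels:

$$w-D(\hat x_k,\hat u)\ge\kappa(1-\delta G)-\delta\bar a-\delta^2G^2>0 . \tag{13}$$

The last inequality follows from $\kappa>\delta\bar a+15G^2\delta^2$, $\bar a\le G$, and $\delta G<1/3$.

For $\lambda\in(0,1)$, let $J:=\mathrm{diag}(1,\lambda^{-1},\dots,\lambda^{-n+1})$. Let $\mathcal K$ be the convex hull of the points $J\hat x_k$ over all sign sequences; it does not depend on $k$. This set is compact and symmetric. Each orthant contains a point of $\mathcal K$ whose entries have magnitudes at least $2/3$, so $\mathcal K$ contains $[-2/3,2/3]^n$.

At $x=J\hat x_k$, apply the input $u=\lambda v-a^{*T}x$. The gap in (13) is uniform in the signs, and all quantities are bounded. Hence, for $\lambda$ close enough to 1, we have $D(x,u)\le\lambda w$ for every sign sequence. Then $\mathcal S(x,u)$ lies on the segment between the two possible values of $\lambda J\hat x_{k+1}$, and so in $\lambda\mathcal K$. By convexity, every point of $\mathcal K$ has such an input. The norm with unit ball $\mathcal K$ thus satisfies Lemma 3(iii).

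(Necessity) Suppose that the plant is stabilizable, and consider the test trajectory (2). For random sequences, write $\langle\xi,\xi'\rangle:=\sum_{k\in\mathbb Z}\mathrm E[\xi_k\xi_k']$, with the associated norm $\|\cdot\|$. Let

$$r_k:=|y_k|,\qquad \bar r_k:=\sum_i\pi_ir_{k-i},\qquad L:=\Pi r,\qquad e_k:=L_k-L_{k-1}=r_k-\bar r_k .$$

Note that $\|\bar r\|\le\|r\|$ and $\|L\|\le\mu\|r\|$. The proof has three steps.

The first step is an energy inequality. For every $k$,

$$\mathrm E_{k-1}r_k\ge D_k\ge\epsilon\bar r_k+\delta|u_{k-1}|,$$

so that $\mathrm E_{k-1}e_k\ge\delta|u_{k-1}|-\kappa\bar r_k$. Sum the expectations of $L_k^2-L_{k-1}^2=e_k^2+2L_{k-1}e_k$ over all $k$. The left-hand side telescopes to zero, and we obtain

$$\|e\|^2+2\delta\langle L,|u|\rangle\le2\kappa\sum_k\mathrm E[L_{k-1}\bar r_k].$$

Since $e_0=1$, this forces $\kappa>0$. Consequently,

$$\|e\|^2+2\delta\langle L,|u|\rangle\le2\kappa\mu\|r\|^2 . \tag{14}$$

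In the second step, we compare $|u_k|$ with $\rho_kg_k$, where $\rho_k:=r_{k-n}$. One of the two values of $s_k$ gives $r_k=|v_k|+D_k$, and hence $e_k\ge|v_k|-\kappa\bar r_k$. It follows that $|v_k|\le(2\,\mathrm E_{k-1}e_k^2)^{1/2}+\kappa\bar r_k$, and so

$$\|v\|\le\sqrt2\,\|e\|+\kappa\|r\| . \tag{15}$$

Next, $r_k-r_{k-1}=((1/\Pi)e)_k$. Thus, for each $i=1,\dots,n$, the sequence $(r_{k-i+1}-\rho_k)_k$ has norm at most $nH\|e\|$. In particular,

$$\|L-\mu\rho\|\le\mu nH\|e\| . \tag{16}$$

By (2), we have $|y_k-s_kr_k|\le2|v_k|$ and $u_k=v_{k+1}-\sum_ia_i^*y_{k-i+1}$. Replacing each $y_{k-i+1}$ by $s_{k-i+1}\rho_k$ gives

$$\big\|\,|u|-\rho g\,\big\|\le(1+2\|a^*\|_1)\|v\|+nH\|a^*\|_1\|e\|\le2G\|v\|+G\|e\| . \tag{17}$$

The last step uses the independence of $g_k$ and $\rho_k$, which gives $\langle\rho,\rho g\rangle=\bar a\|r\|^2$. Write

$$\langle L,|u|\rangle=\mu\langle\rho,\rho g\rangle+\langle L-\mu\rho,\rho g\rangle+\langle L,|u|-\rho g\rangle ,$$

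and let $t:=\|e\|/\|r\|$. By (15)–(17), $g_k\le\|a^*\|_1$, and $2+2\sqrt2<5$,

$$\langle L,|u|\rangle\ge\mu\|r\|^2\,(\bar a-5Gt-2G\kappa).$$

Substituting this into (14) and using $\mu\le n$, we find

$$\kappa\ \ge\ \delta\bar a+\frac{t^2}{2n}-5G\delta t-2G\delta\kappa\ \ge\ \delta\bar a-\frac{25}2nG^2\delta^2-2G\delta\kappa .$$

If $\kappa<\delta\bar a$, then the last term has magnitude at most $2G^2\delta^2$. In either case $\kappa\ge\delta\bar a-C\delta^2$, as required. $\square$

### 4.2 Hardness of an exact test

**Proof of Corollary 10.** We first show that a stabilizability test can be used to compute $\bar a=\bar a(a^*)$ for any nonzero integer vector $a^*$. This number is a multiple of $2^{-n}$ in $[0,\|a^*\|_1]$.

Take $\epsilon_2=\dots=\epsilon_n=0$. Then $H=1$ and $C=15n^3(1+\|a^*\|_1)^2$. Given an odd multiple $\tau$ of $2^{-n-1}$ in $(0,\|a^*\|_1)$, set

$$\delta:=2^{-n-2}/C,\qquad \epsilon_1:=1-\delta\tau\in(0,1).$$

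These numbers have polynomial bit length. Moreover, $\epsilon+\delta\bar a-1=\delta(\bar a-\tau)$ has magnitude at least $2C\delta^2$. By Theorem 9, the plant is stabilizable if and only if $\bar a<\tau$. Binary search therefore finds $\bar a$ with polynomially many tests.

Now let positive integers $c_1,\dots,c_m$ and a target $c_0$ be given. Counting the subsets of $\{1,\dots,m\}$ whose weights sum to $c_0$ is #P-complete [21]. Put

$$c':=2c_0-\sum_{i=1}^mc_i,\qquad Z:=\sum_{i=1}^mc_is_i+c's_{m+1}.$$

By symmetry, the number of such subsets is $2^m\,\mathrm{Prob}(Z=0)$. Since $Z$ is an integer, $\mathrm E|Z+s_{m+2}|=\mathrm E|Z|+\mathrm{Prob}(Z=0)$. Hence the count equals

$$2^m\big\{\bar a(c_1,\dots,c_m,c',1)-\bar a(c_1,\dots,c_m,c')\big\}.\qquad\square$$

## 5 Conclusion

We have extended the uncertainty limitation of [1] to plants of arbitrary order and to arbitrary causal schemes. The limit is determined within a factor of 16 in general, and to first order in the input uncertainty under the condition (11). Deciding it exactly is #P-hard. We do not claim that the constant 16 is optimal. Our results concern the existence of a stabilizing channel; they do not give the smallest data rate or the largest loss probabilities for a given higher-order plant.

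## Appendix A. Proof of Lemma 3

Clearly (iii) implies (ii).

*Each of (i) and (ii) implies (iii).* Let $\mathcal X_0$ be the set of vertices of the box of initial states, and let $\mathcal K_0:=\mathrm{conv}(\mathcal X_0\cup-\mathcal X_0)$. The box has nonempty interior, so $\mathcal K_0$ contains a neighborhood of the origin.

Under (ii), there is $T\ge1$ such that all possible states $x_T$ lie in $\frac12\mathcal K_0$. Under (i), we have $\mathrm E[\sup\|x_T\|_2^2]\to0$. Hence the same holds for some $T$ and some realization of the losses, which we fix. In both cases, $u_k$ is determined by the initial state and the parameters before time $k$.

Let $\mathcal X_t$ be the finite set of states at time $t$ generated from $\mathcal X_0$ by extreme parameter values, and let $\mathcal K_t:=\mathrm{conv}(\mathcal X_t\cup-\mathcal X_t)$. For $t<T$, every $x\in\mathcal X_t$ has an input $u$ with $\mathcal S(x,u)\subset\mathcal K_{t+1}$, namely the input applied after any history leading to $x$. By symmetry and convexity, every $x\in\mathcal K_t$ has such an input. Put

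$$\lambda:=2^{-1/T},\qquad \mathcal K:=\mathrm{conv}\bigcup_{t=0}^{T-1}\lambda^{-t}\mathcal K_t .$$

Since $\lambda^{-T}\mathcal K_T\subset\mathcal K_0$, every $x\in\mathcal K$ has an input with $\mathcal S(x,u)\subset\lambda\mathcal K$. The norm with unit ball $\mathcal K$ satisfies (iii).

*(iii) implies (i).* Choose $\bar\lambda\ge1$ such that $V(x')\le\bar\lambda V(x)$ for all $x$ and all $x'\in\mathcal S(x,0)$. Choose $\eta>0$ with $\lambda_1:=\lambda+\bar\lambda\eta<1$. Let $\xi_1,\dots,\xi_N$ be points of the unit ball of $V$ forming an $\eta$-net of that ball, and let $u^{(1)},\dots,u^{(N)}$ be their inputs in (iii).

Apply zero input for $k<n-1$. From time $n-1$ on, the encoder knows $x_k$. Let $\sigma_{n-1}>0$ be an a priori bound on $V(x_{n-1})$. For $k\ge n-1$, given $V(x_k)\le\sigma_k$, the encoder sends an index $l$ with $V(x_k/\sigma_k-\xi_l)\le\eta$. The controller and the scaling parameter follow the rule

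$$(u_k,\sigma_{k+1})=\begin{cases}(\sigma_ku^{(l)},\ \lambda_1\sigma_k)&\text{if }\gamma_k=1,\\ (0,\ \bar\lambda\sigma_k)&\text{if }\gamma_k=0.\end{cases}$$

By linearity of the plant, $V(x_{k+1})\le\sigma_{k+1}$ in both cases. The sequence $\sigma_k$ depends only on the past losses, so it is known on both sides of the channel. Finally,

$$\mathrm E[\sigma_{k+1}^2]\le\big(\lambda_1^2+\bar\lambda^2\max\{p,1-q\}\big)\,\mathrm E[\sigma_k^2].$$

The factor is less than 1 when $p$ and $1-q$ are small positive numbers. Thus $\mathrm E[\sup|y_k|^2]\to0$. $\square$
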